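# THE NUMBER OF SWITCHES NEEDED TO STEER A HYBRID HEAT EQUATION TO REST, AND THE POMPEIU PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet heat equation with $D$ control domains. The active one is selected by comparing a sensor value $\int cy\,dx$ with $D-1$ nonzero thresholds. We ask how many switches are needed to steer the state to zero with unconstrained controls. Suppose that the support of $c$ is compact, has connected complement, and meets no control domain. Then every initial state whose sensor value is not a threshold can be steered to zero in any time, with finitely many transversal switches. As the horizon shrinks, the worst-case number of switches tends to $(D-1)m+\max\{d_*-1,D-d_*\}$. Here $d_*$ is the mode of the zero state, and $m$ is the supremum of the degrees of the polynomials $Q$ for which $Q(-\Delta)\phi=c$ has a compactly supported solution. If the sensor integrates over a Lipschitz set $\omega$, the formula is exact for every horizon, and $m$ counts the Schiffer eigenvalues of $\omega$. For two modes, one switch then always suffices if and only if $\omega$ has the Pompeiu property. Among such $\omega$ with smooth connected boundary, only balls admit no uniform bound.

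**Keywords.** Hybrid systems; Implicit switching; Null controllability; Pompeiu problem; Schiffer eigenvalues.

**2020 Mathematics Subject Classification.** 93B05, 93C30, 35K05, 35N25.

## 1. INTRODUCTION

Heating processes are often supervised by a sensor: when its reading passes a threshold, one heater is disconnected and another takes over. Optimal control of parabolic equations with such state-dependent rules has been studied by Seidman [19] and by Hante and Kuchler [10]. In the model example of [10], the heat equation is controlled on one of two subdomains, and the integral of the state decides which. The method of [10] fixes a number of so-called major intervals in advance, and with it a bound on the number of switches.

This suggests a question that precedes any optimization: *how many switches does a control task require?* We answer it for the task of steering the state to zero in a prescribed time. One might expect that it is enough to pass once through the modes between the initial and the final one. For the example in [10] this turns out to be true. For a sensor placed away from the heaters, the answer depends on the shape of the sensor.

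With a fixed control domain, the heat equation is null controllable in any time [8, 14]. Zuazua [22] treats switching between actuators when the controller chooses the schedule. In our setting the state dictates the schedule, so avoiding a switch means respecting a state constraint. Lohéac, Trélat and Zuazua [15] showed that pointwise unilateral constraints lead to a positive waiting time; see also [18]. Bárcena-Petisco and Zuazua [1] prove approximate tracking of boundary fluxes by duality, and they list simultaneous tracking and null control as open. In finite dimensions, Camlibel, Heemels and Schumacher [6] relate the controllability of continuous piecewise linear systems to invariant zeros. The roots of the polynomials $Q$ below play a similar role.

The second background is integral geometry. A bounded set $\omega\subset\mathbb R^n$ has the *Pompeiu property* if no nonzero continuous function has zero integral over every congruent copy of $\omega$. Brown, Schreiber and Taylor [5] and Williams [20] connected its failure with the zeros of $\widehat{\chi_\omega}$ and with *Schiffer eigenvalues*. These are the positive Neumann eigenvalues of $\omega$ that have an eigenfunction which is constant on $\partial\omega$. Among domains with smooth connected boundary, only balls have infinitely many [2, 3]. The conjecture that only balls have any was disproved in 2026 [7, 9, 23]. Overdetermined eigenvalue problems of this kind have appeared before as obstructions to controllability, for instance in fluid–structure interaction [16].

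In this work, we show that these eigenvalues count switches. Let there be $D$ modes, separated by nonzero thresholds, and let $d_*$ be the mode of the zero state. Let the sensor integrate over an interior Lipschitz set $\omega$ that has connected complement and is disjoint from the control domains. Then, for every horizon, the worst-case number of switches over all initial states off the thresholds is exactly
$$(D-1)\cdot\#\{\text{Schiffer eigenvalues of }\omega\}+\max\{d_*-1,\,D-d_*\}.$$
We derive this from a theorem for general $L^2$ sensor weights with the same support properties, where the formula holds in the limit of short horizons. We also treat control domains that overlap the sensor. We know of no earlier determination of the switching number for a parabolic equation with a state-dependent rule.

The main step is Theorem 3.4. It shows that, when the obvious moment conditions on the sensor signal are finite in number, they are the only obstruction to realizing a prescribed signal and terminal state approximately, with exactly the prescribed switching times.

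Section 2 fixes the setting, and Section 3 reduces the question to a scalar moment problem. Section 4 counts the switches. Section 5 treats mean value sensors and draws a consequence for the method of [10]. Section 6 concludes.

## 2. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^n$ be a bounded $C^2$ domain, $H:=L^2(\Omega)$, $Z:=H^1_0(\Omega)$, and let $A$ be the Dirichlet Laplacian. Fix $D\ge2$ and
$$-\infty=\sigma_0<\sigma_1<\dots<\sigma_{D-1}<\sigma_D=\infty .$$
We write $[D]:=\{1,\dots,D\}$ and $\Sigma:=\{\sigma_1,\dots,\sigma_{D-1}\}$, and we set $R(z):=d$ for $z\in(\sigma_{d-1},\sigma_d)$. The sensor is $Sy:=\langle c,y\rangle$. For $T>0$ we study
$$y_t(t)=Ay(t)+\chi_{\Omega_{v(t)}}u(t),\qquad y(0)=y_0,\tag{2.1a}$$
$$\sigma_{v(t)-1}\le Sy(t)\le\sigma_{v(t)}\qquad\text{for a.e. }t\in(0,T).\tag{2.1b}$$
These are the constraints of [10, (2.6)] for the heat equation.

**Assumption 2.1.** The sets $\Omega_d\subset\Omega$ are open and nonempty, $c\in H\setminus\{0\}$, and $0\notin\Sigma$.

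**Assumption 2.2.** The set $K:=\operatorname{supp}c$ is a compact subset of $\Omega$, and $G:=\Omega\setminus K$ is connected.

Assumption 2.1 is in force throughout. Assumption 2.2, which implies $n\ge2$, is invoked where needed. A mode $d$ is *collocated* if $c$ does not vanish a.e. on $\Omega_d$. The set of collocated modes is denoted by $\mathcal C$.

**Definition 2.3.** A *trajectory* is a triple $(y,u,v)$ such that $u\in L^2(0,T;H)$, the mode $v:[0,T]\to[D]$ is piecewise constant with finitely many jumps, $y$ is the mild solution of (2.1a), and (2.1b) holds. The jumps of $v$ are the *switches*. They divide $(0,T)$ into open intervals, the *phases*.

A trajectory is *transversal* if $Sy(t)\in\Sigma$ only at the switches, and $Sy$ is $C^1$ with nonzero derivative near each of them. It is a *null trajectory* if $y(T)=0$.

A transversal trajectory obeys the original rule $v=R(Sy)$ away from its switches. In [10, Assumption 2.3], transversality is postulated for all controls. We do not assume it, but prove it for the trajectories we construct.

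We only consider initial states with $Sy_0\notin\Sigma$, and we write $d_0:=R(Sy_0)$ and $d_*:=R(0)$. Let $N(T,y_0)$ be the least number of switches of a transversal null trajectory from $y_0$, and let
$$N^*(T):=\sup\{N(T,y_0): y_0\in H,\ Sy_0\notin\Sigma\}.$$

**Remark 2.4.** Since $Sy$ is continuous, every switch changes the mode by exactly one. Moreover, $v=R(Sy)$ a.e. near any time at which $Sy\notin\Sigma$. In particular, $N(T,y_0)\ge|d_0-d_*|$. All lower bounds below hold for every null trajectory, transversal or not.

We repeatedly use that distributional solutions of the heat equation are smooth, and analytic in $x$. In particular, $e^{tA}h$ vanishes on no nonempty open set if $t>0$ and $h\neq0$.

**Lemma 2.5.** *For every $\tau>0$ there is $\varrho>0$ such that every state of norm less than $\varrho$ can be steered to zero in time $\tau$ with $v\equiv d_*$ and $|Sy|<\operatorname{dist}(0,\Sigma)$.*

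*Proof.* By [8, 14], every $h\in H$ can be steered to zero in time $\tau$ by a control on $\Omega_{d_*}$ of norm at most $C\|h\|$. The state then satisfies $\max_t\|y(t)\|\le C'\|h\|$. ∎

## 3. REFORMULATION AS A MOMENT PROBLEM

### 3.1. Divisors of the sensor

Let Assumption 2.2 hold. The Fourier transform $\hat c(\zeta)=\int e^{-ix\cdot\zeta}c(x)\,dx$ is entire on $\mathbb C^n$. We write $\zeta^2:=\sum_j\zeta_j^2$ and fix a unit vector $e_0\in\mathbb R^n$ such that $\rho\mapsto\hat c(\rho e_0)$ does not vanish identically.

**Definition 3.1.** For $\mu\in\mathbb C$, let $\nu(\mu)$ be the largest $j\ge0$ such that $\hat c(\zeta)/(\zeta^2-\mu)^j$ is entire. The *order* of the sensor is
$$m:=\sum_{\mu\in\mathbb C}\nu(\mu)\in\mathbb N_0\cup\{\infty\}.$$
A *divisor* is a real monic polynomial $Q$ such that $\hat c(\zeta)/Q(\zeta^2)$ is entire. We set
$$T_Q:=\frac{\pi}{\max\{|\operatorname{Im}\mu|:Q(\mu)=0\}},\qquad T_c:=\inf_{Q\text{ divisor}} T_Q,$$
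with $T_Q:=\infty$ if $Q$ has no nonreal root.

Restriction to the line $\mathbb Ce_0$ shows that $\nu(\mu)$ is finite. Since $c$ is real, $\nu(\bar\mu)=\nu(\mu)$. The quadrics $\{\zeta^2=\mu\}$ are pairwise disjoint. Hence, if $m<\infty$, then $\prod_\mu(z-\mu)^{\nu(\mu)}$ is a divisor of degree $m$, called the *maximal divisor*, and $T_c>0$. If $m=\infty$, there are divisors of arbitrarily large degree.

Let $Q$ be a divisor of degree $k$. A constant coefficient equation with compactly supported right-hand side has a compactly supported solution exactly when the corresponding Fourier quotient is entire [11, Theorem 7.3.2]. So there is a unique compactly supported $\phi_Q$ with
$$Q(-\Delta)\phi_Q=c .$$
It is real and belongs to $H^{2k}(\mathbb R^n)$. By ellipticity it is analytic on $\mathbb R^n\setminus K$. This set is connected, because each of its components meets $G$. Therefore $\operatorname{supp}\phi_Q\subset K$.

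Let $\mathcal E_Q$ be the $k$-dimensional space of real solutions of $Q(\partial_t)P=0$. Define monic polynomials $Q_j$ of degree $k-1-j$ by
$$\frac{Q(\lambda)-Q(z)}{\lambda-z}=\sum_{j=0}^{k-1}Q_j(\lambda)z^j,$$
and for $P\in\mathcal E_Q$ put
$$w_P(t):=\sum_{j=0}^{k-1}\big(Q_j(\partial_t)P\big)(t)\,(-\Delta)^j\phi_Q .\tag{3.1}$$

**Lemma 3.2.** *Let Assumption 2.2 hold and let $Q$ be a divisor of degree $k$.*

*(i) For every $t$, the map $(a,P)\mapsto ac+w_P(t)$ is a bijection from $\mathbb R\times\mathcal E_Q$ onto $V_Q:=\operatorname{span}\{\Delta^j\phi_Q:0\le j\le k\}$.*

*(ii) Let $y$ solve $y_t=Ay+f$, $y(0)=y_0$, where $f\in L^2(0,T;H)$ vanishes on $(0,T)\times K$. Then $s:=Sy$ and $y_1:=y(T)$ satisfy*
$$\int_0^T sP\,dt=\langle y_0,w_P(0)\rangle-\langle y_1,w_P(T)\rangle\qquad\text{for all }P\in\mathcal E_Q.\tag{3.2}$$

*Proof.* The functions $\Delta^j\phi_Q$ are linearly independent, as their Fourier transforms show. The coefficients in (3.1) arise from $P(t),\dots,P^{(k-1)}(t)$ by an invertible triangular map. This gives (i).

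We have $w_P\in C^\infty([0,T];D(A))$ and
$$(\partial_t+\Delta)w_P=\big(Q(\partial_t)-Q(-\Delta)\big)(P\phi_Q)=-Pc .$$
Since $w_P(t)$ is supported in $K$, it follows that $\frac{d}{dt}\langle y,w_P\rangle=-P\,Sy$. This gives (ii). ∎

### 3.2. Realization of a prescribed sensor signal

We now prove a converse of Lemma 3.2(ii). Fix a piecewise constant mode $v$ with switches $\pi_1<\dots<\pi_l$ in $(0,T)$. We distinguish three cases.

- **(a)** Assumption 2.2 holds, $m<\infty$, and no phase has its mode in $\mathcal C$. In this case $Q$ denotes the maximal divisor.
- **(b)** Assumption 2.2 holds, and some phase has its mode in $\mathcal C$.
- **(c)** $\mathcal C=[D]$ and $c\notin Z$.

Let $J\subset(0,T)$ be a union of disjoint compact intervals, one around each $\pi_j$. We use the Banach space
$$X:=\{\xi\in C[0,T]:\xi(0)=0,\ \xi|_J\in C^1(J)\},\qquad\|\xi\|_X:=\max_{[0,T]}|\xi|+\max_J|\xi'| .$$
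The space $\mathcal D$ of smooth functions on $[0,T]$ that vanish near $0$ is dense in $X$.

Let $y_f$ be the solution of $y_t=Ay+f$, $y(0)=0$. Let $\mathcal R\subset X\times H$ be the linear space of all pairs $(Sy_f,y_f(T))$, where $f$ is smooth and compactly supported in the union of the sets $I\times\Omega_d$, with $I$ a phase and $d$ its mode.

We need three classical facts on entire functions of exponential type; see [4, Chapters 1 and 7] and [13, Chapter III].

- **(E1)** (Ahlfors–Heins) If such a function $F\not\equiv0$ is bounded on $\mathbb R$, then $r^{-1}\log|F(re^{i\alpha})|$ has a finite limit as $r\to\infty$ for almost every $\alpha\in(0,\pi)$.
- **(E2)** (Lindelöf) If a quotient of two such functions is entire, it is of exponential type.
- **(E3)** (Phragmén–Lindelöf) If such a function is $O(|\rho|^j)$ at infinity on two distinct lines through $0$, it is a polynomial of degree at most $j$.

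**Lemma 3.3.** *In each of the cases (a), (b), (c), let $(\ell,g)\in X^*\times H$ annihilate $\mathcal R$. Then*
$$g=ac+w_P(T),\qquad \ell(\xi)=\int_0^TP\xi\,dt-a\,\xi(T)\tag{3.3}$$
*for some $a\in\mathbb R$. Here $P\in\mathcal E_Q$ in case (a), while $P=0$ and $w_P=0$ in cases (b) and (c).*

*Proof.* **Step 1: the adjoint state.** For $f\in H^1(0,T;Z^*)$ with $f(0)=0$ we have $\partial_ty_f=y_{f'}$, so $y_f\in C^1([0,T];H)$. Hence
$$\Lambda(f):=\ell(Sy_f)+\langle g,y_f(T)\rangle$$
is bounded by $C\|f\|_{H^1(0,T;Z^*)}$. For $\theta\in\mathcal D$ define $p_\theta\in Z$ by $\langle h,p_\theta\rangle=\Lambda(\theta h)$ for all $h\in Z^*$. Then
$$\|p_\theta\|_Z\le C\|\theta\|_{H^1(0,T)}.\tag{3.4}$$
For $\varphi\in Z$, the source $f=\theta'\varphi-\theta A\varphi$ produces $y_f=\theta\varphi$. This yields
$$p_{\theta'}-\Delta p_\theta=\ell(\theta)\,c+\theta(T)\,g\quad\text{in }Z^*.\tag{3.5}$$

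The formula $p(f):=\Lambda(f|_{[0,T]})$ defines a distribution $p$ on $(0,\infty)\times\Omega$. It vanishes for $t>T$, and for every test function $z$,
$$p(z_t-\Delta z)=\ell(Sz)+\langle g,z(T)\rangle .\tag{3.6}$$
By hypothesis, $p=0$ on $I\times\Omega_d$ for every phase $I$ with mode $d$.

Suppose that this mode is collocated. Take $z=\theta\varphi$ in (3.6), with $\theta\in C_c^\infty(I)$, $\varphi\in C_c^\infty(\Omega_d)$ and $S\varphi\ne0$. This shows that $\ell$ vanishes on $C_c^\infty(I)$. So $p$ solves the backward heat equation on $I\times\Omega$, and analyticity in $x$ gives
$$p=0\text{ on }I\times\Omega\text{ for every phase }I\text{ with a collocated mode.}\tag{3.7}$$

**Step 2: case (c).** Put $\pi_{l+1}:=T$. By (3.7) and (3.4), $p_\theta=0$ whenever $\theta$ vanishes at $\pi_1,\dots,\pi_{l+1}$. Thus $p_\theta=\sum_j\theta(\pi_j)g_j$ with $g_j\in Z$.

Choose $\theta$ with $\theta(\pi_j)=0$ and $\theta'(\pi_j)=\delta_{ij}$ for all $j$. Then (3.5) gives $g_i=\ell(\theta)c$, so $g_i=0$ because $c\notin Z$. Now (3.5) reads $\ell(\theta)c+\theta(T)g=0$ for all $\theta\in\mathcal D$, which is (3.3). From here on we consider cases (a) and (b).

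**Step 3: $p_\theta$ and $g$ are supported in $K$.** Let $p^0(t):=e^{(T-t)A}g$ for $t<T$ and $p^0(t):=0$ for $t>T$. By (3.6), $p-p^0$ solves the backward heat equation on $(0,\infty)\times G$, so it is smooth there. Hence $p$ is a locally integrable function on $(0,\infty)\times G$, and it is analytic in $x$ for $t<T$.

If the mode $d$ of a phase $I$ is not collocated, then $\Omega_d\subset G$, and $p=0$ on $I\times G$ because $G$ is connected. Together with (3.7), we obtain $p=0$ on $(0,\infty)\times G$. So every $p_\theta$ vanishes on $G$, and by (3.5) so does $g$. In particular, (3.5) holds on $\mathbb R^n$.

**Step 4: $\hat g/\hat c$ is radial.** We extend $\ell$ and $\theta\mapsto p_\theta$ complex linearly. Fix $\eta\in\mathcal D$ with $\eta=1$ on $[T-\delta,T]$ for some $\delta>0$. For $z\in\mathbb C$ set
$$\theta_z(t):=e^{z(T-t)}\eta(t),\qquad\vartheta_z(t):=e^{z(T-t)}\eta'(t),\qquad M(z):=\ell(\theta_z).$$
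The function $M$ is entire, and $\theta_z'+z\theta_z=\vartheta_z$. Taking the Fourier transform of (3.5) gives
$$\hat g(\zeta)+M(z)\,\hat c(\zeta)=\widehat{p_{\vartheta_z}}(\zeta)\qquad\text{whenever }\zeta^2=z.\tag{3.8}$$

On the sector $\Gamma:=\{\rho:|\arg\rho-\pi/2|\le\pi/6\}$ we have $\operatorname{Re}\rho^2\le-|\rho|^2/2$. Since $J$ has positive distance from $T$, the norms $\|\theta_{\rho^2}\|_X$ are bounded on $\Gamma$. So $M(\rho^2)$ is bounded on $\Gamma$. By (3.4) and (3.8), for every unit vector $e\in\mathbb R^n$ and all $\rho\in\Gamma$,
$$|\hat g(\rho e)+M(\rho^2)\hat c(\rho e)|\le C(1+|\rho|^2)\exp\big(C|\rho|-\delta|\rho|^2/2\big).\tag{3.9}$$

Consider $\hat g(\rho e)\hat c(\rho e_0)-\hat g(\rho e_0)\hat c(\rho e)$. As a function of $\rho$, it is of exponential type and bounded on $\mathbb R$. By (3.9) it decays faster than any exponential on $\Gamma$. By (E1) it vanishes identically.

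The choice $e=-e_0$ shows that $\hat g(\rho e_0)/\hat c(\rho e_0)$ is even. It therefore equals $r(\rho^2)$ for a meromorphic function $r$ on $\mathbb C$. Letting $e$ vary, we obtain
$$\hat g(\zeta)=r(\zeta^2)\,\hat c(\zeta),\tag{3.10}$$
first on $\mathbb R^n$ and then, as an identity of meromorphic functions, on $\mathbb C^n$.

**Step 5: identification of $g$.** In case (a), suppose that $r$ has a pole of order $j$ at $\mu$. By (3.10),
$$\frac{\hat c(\zeta)}{(\zeta^2-\mu)^j}=\frac{\hat g(\zeta)}{(\zeta^2-\mu)^j\,r(\zeta^2)}$$
is holomorphic near $\{\zeta^2=\mu\}$, hence entire. Thus $j\le\nu(\mu)$, and $F:=Qr$ is entire.

In case (b), choose $\eta$ so that $\eta'$ is supported in a phase with a collocated mode. By (3.7), the right-hand side of (3.8) vanishes, so $r=-M$ is entire. We put $Q:=1$ and $F:=r$.

In both cases, $F(\rho^2)=Q(\rho^2)\hat g(\rho e_0)/\hat c(\rho e_0)$ is of exponential type by (E2). By (E1), there are two rays in $\Gamma$ on which $|\hat c(\rho e_0)|\ge e^{-C|\rho|}$ for large $|\rho|$. By (3.9), $r(\rho^2)$ is bounded at infinity on these rays, and by evenness also on the opposite rays. By (E3), $F$ is a polynomial with $\deg F\le\deg Q$. Hence $g=F(-\Delta)\phi_Q\in V_Q$, and Lemma 3.2(i) gives the first formula in (3.3).

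**Step 6: identification of $\ell$.** The pair defined by the right-hand sides of (3.3) annihilates $\mathcal R$. This is Lemma 3.2(ii) in case (a), and it is obvious in case (b). After subtracting this pair, we may assume $g=0$, and we must show $\ell=0$.

Since $e^{TA}c$ does not vanish on $G$, there is $\varphi\in C_c^\infty(G)$ with $Se^{TA}\varphi\ne0$. Put $\kappa(t):=\chi_{[0,T]}(t)\,Se^{tA}\varphi$. By analyticity in $t$, $\operatorname{supp}\kappa=[0,T]$. By the Hahn–Banach theorem, we may regard $\ell$ as a distribution on $\mathbb R$ supported in $[0,T]$. For $\theta\in C_c^\infty(0,\infty)$, Step 3 gives
$$0=\Lambda(\theta\varphi)=\ell(\kappa*\theta).$$
So $\ell*\kappa(-\,\cdot)$ is supported in $(-\infty,0]$. For compactly supported distributions, the convex hulls of the supports add under convolution [11, Theorem 4.3.3]. Therefore $\operatorname{supp}\ell\subset\{0\}$. Thus $\ell$ vanishes on $\mathcal D$, and hence on $X$. ∎

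A *signal* is a continuous, piecewise affine function on a compact interval. It is *regular* if none of its values at the nodes, including both endpoints, lies in $\Sigma$. A regular signal meets $\Sigma$ finitely often, each time with nonzero slope.

**Theorem 3.4.** *Let $y_0,y_1\in H$, and let $s$ be a regular signal on $[0,T]$ with $s(0)=Sy_0$ and $s(T)=Sy_1$. Suppose that $v:=R\circ s$ falls under case (a), (b) or (c). In case (a), suppose also that (3.2) holds for the maximal divisor. Then for every $\varepsilon>0$ there is a transversal trajectory from $y_0$ with mode $v$ such that*
$$\|y(T)-y_1\|+\max_{[0,T]}|Sy-s|<\varepsilon .$$

*Proof.* Choose $J$ so that it contains no node of $s$, and set
$$b:=\big(s-Se^{\cdot A}y_0,\ y_1-e^{TA}y_0\big)\in X\times H .$$
Every pair of the form (3.3) annihilates $b$. Indeed, $s(T)=Sy_1$, and in case (a) both $(s,y_1)$ and the uncontrolled solution satisfy (3.2). By Lemma 3.3 and the Hahn–Banach theorem, there are $b_i\in\mathcal R$ with $b_i\to b$.

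Let $E(\xi,h):=(\xi(\pi_j))_{j\le l}$. The space $E(\mathcal R)$ is finite dimensional, so it contains $Eb$. Moreover, $E$ has a continuous linear right inverse $E^+:E(\mathcal R)\to\mathcal R$. Replacing $b_i$ by $b_i+E^+E(b-b_i)$, we may assume $Eb_i=Eb$.

Let $f_i$ be a source producing $b_i$. Put $u:=f_i$ and $y:=e^{\cdot A}y_0+y_{f_i}$. Then (2.1a) holds, and $Sy(\pi_j)=s(\pi_j)$ for all $j$. For large $i$, the function $Sy$ is close to $s$ in $C[0,T]$ and in $C^1(J)$. It therefore meets $\Sigma$ only at the $\pi_j$, where its derivative has the sign of $s'$. Hence $R(Sy)=v$. ∎

## 4. COUNTING THE SWITCHES

Zeros are counted with multiplicity in this section. For a divisor $Q$ of degree $k\ge1$ we use the following Chebyshev property:
$$\text{if }T<T_Q,\text{ then no nonzero }P\in\mathcal E_Q\text{ has }k\text{ zeros in }[0,T].\tag{4.1}$$
To see this, note that for each pair of roots $a\pm ib$, the function $e^{at}\cos(b(t-T/2))$ is positive on $[0,T]$. So $Q(\partial_t)$ factors on $[0,T]$ into $k$ real first-order operators, and (4.1) follows from Rolle's theorem.

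By Lemma 3.2, the sensor value $s=Sy$ of any null trajectory that avoids $\mathcal C$ solves the moment problem
$$\int_0^TsP\,dt=\beta(P)\qquad\text{for all }P\in\mathcal E_Q,\tag{4.2}$$
with $\beta=\beta_{y_0}$, where $\beta_{y_0}(P):=\langle y_0,w_P(0)\rangle$.

### 4.1. Construction of null trajectories

**Lemma 4.1.** *Let $T>0$ and $Sy_0\notin\Sigma$.*

*(i) Let Assumption 2.2 hold, or let $\mathcal C=[D]$ and $c\notin Z$. Then $N(T,y_0)\le|d_0-d|+|d-d_*|$ for every $d\in\mathcal C$.*

*(ii) Let Assumption 2.2 hold with $m<\infty$, and let $0=t_0<\dots<t_{m+1}=T'<\min\{T,T_c\}$. There is a unique signal $s$ with these nodes that satisfies $s(0)=Sy_0$, $s(T')=0$, and (4.2) on $[0,T']$ for the maximal divisor and $\beta=\beta_{y_0}$. Moreover, there is a transversal null trajectory with mode $R\circ\tilde s$ on $[0,T']$ and mode $d_*$ afterwards. Here $\tilde s$ is a regular signal with the same nodes and end values as $s$, and $\tilde s=s$ if $s$ is regular.*

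*(iii) Under Assumption 2.2, $N(T,y_0)<\infty$.*

*Proof.* (i) On $[0,T/2]$, take a signal with two affine pieces, running from $Sy_0$ to a point of $(\sigma_{d-1},\sigma_d)$ and then to $0$. Apply Theorem 3.4 with $y_1=0$, and then Lemma 2.5.

(ii) The $m$ interior nodal values are subject to $m$ linear equations. If this system were singular, some nonzero $P\in\mathcal E_Q$ would be orthogonal to all $m$ interior hat functions. A second antiderivative of $P$ would then agree with an affine function at all $m+2$ nodes. By Rolle's theorem, $P$ would have $m$ zeros, contrary to (4.1).

If necessary, perturb the interior nodal values slightly to obtain a regular signal $\tilde s$. By Lemma 3.2(i), there is a unique $y_1\in V_Q$ with $Sy_1=0$ such that $(\tilde s,y_1)$ satisfies (3.2) on $[0,T']$. This $y_1$ tends to zero with the perturbation. Theorem 3.4, in case (a) or (b), and Lemma 2.5 give the trajectory.

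(iii) By (i), we may assume $\mathcal C=\emptyset$. We use approximate control by a single impulse, as in [17]. Let $\varrho$ be given by Lemma 2.5 for $\tau=T/2$. By duality and analyticity in $x$, the space $e^{TA/2}L^2(\Omega_{d_0})$ is dense in $H$. Choose $z\in L^2(\Omega_{d_0})$ with $\|e^{TA/2}(y_0+z)\|<\varrho$, and note that $Sz=0$.

Let $y^z$ start from $y_0$, with source $z/\delta$ on $(0,\delta)$ and no source afterwards. As $\delta\downarrow0$, we have $y^z(T/2)\to e^{TA/2}(y_0+z)$ and
$$\max_{t\le2\delta}|Sy^z(t)-Se^{tA}y_0|\le\max_{t\le2\delta}|Se^{tA}z|\to0 .$$
Fix $\delta<T/4$ such that $\|y^z(T/2)\|<\varrho$ and $Sy^z$ avoids $\Sigma$ on $[0,2\delta]$. Both properties persist under small changes of $z$.

For $t\in[2\delta,T/2]$, the gradient of $Sy^z(t)$ with respect to $z$ is the restriction to $\Omega_{d_0}$ of
$$\delta^{-1}e^{(t-\delta)A}\int_0^\delta e^{\tau A}c\,d\tau ,$$
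which is nonzero. By compactness, there is a finite dimensional subspace $W\subset L^2(\Omega_{d_0})$ that is orthogonal to none of these gradients. The parametric form of Sard's theorem gives an arbitrarily small $z'\in W$ such that all thresholds are regular values of $Sy^{z+z'}$ on $(2\delta,T/2)$.

The values of $Sy^{z+z'}$ at $2\delta$ and $T/2$ are not thresholds, so there are finitely many crossings. The control vanishes on $(\delta,T/2)$, so the mode has no effect there. We thus obtain a transversal trajectory on $[0,T/2]$, and Lemma 2.5 completes it. ∎

### 4.2. Forced oscillation of the sensor value

The next lemma adapts a standard argument for Chebyshev systems; cf. [12]. Let $Q$ be a divisor of degree $k\ge1$ and let $L>0$. We say that $s\in C[0,T]$ *alternates* if there are $0<\tau_1<\dots<\tau_k<T$ with
$$(-1)^{k-i}s(\tau_i)>L\qquad\text{for }i=1,\dots,k.$$
Let $P_0\in\mathcal E_Q$ be given by $P_0^{(j)}(0)=0$ for $j<k-1$ and $P_0^{(k-1)}(0)=1$. By (3.1), $w_{P_0}(0)=\phi_Q$.

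**Lemma 4.2.** *(i) If $T<T_Q$, there is a nonempty open set of $\beta\in\mathcal E_Q^*$ for which every continuous solution of (4.2) alternates.*

*(ii) If $\beta(P_0)>0$, then for all sufficiently small $T$ every continuous solution of (4.2) alternates.*

*Proof.* Fix $T_1$ with $T<T_1<T_Q$. Let $\mathcal P_T$ be the set of $P\in\mathcal E_Q$ that satisfy $P(T_1)=1$ and have $k-1$ zeros in $[0,T]$. This set is closed by Hurwitz's theorem. It is also bounded, since otherwise a normalized limit would have $k$ zeros in $[0,T_1]$. Hence it is compact.

Suppose that a solution $s$ does not alternate, and put $h:=s-\max\{-L,\min\{L,s\}\}$. Set $z_k:=T$ and, for $i=k,\dots,1$,
$$z_{i-1}:=\sup\big(\{0\}\cup\{t\in(0,z_i):(-1)^{k-i}h(t)>0\}\big).$$
If $z_0>0$, we could choose $\tau_1<\dots<\tau_k$ successively from these sets, and $s$ would alternate. So $z_0=0$. By construction, $(-1)^{k-i}h\le0$ on $(z_{i-1},z_i)$.

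Choose a nonzero $P\in\mathcal E_Q$ that vanishes at $z_1,\dots,z_{k-1}$, with multiplicity. By (4.1) it has no further zeros in $[0,T_1]$, so we can normalize it to lie in $\mathcal P_T$. It then has the sign $(-1)^{k-i}$ on $(z_{i-1},z_i)$. Thus $hP\le0$, and
$$\beta(P)=\int_0^TsP\,dt\le LT\max_{[0,T_1]}|P| .\tag{4.3}$$

For (i), let $\beta$ be close to a large positive multiple of evaluation at $T_1$. By compactness, (4.3) then fails for every $P\in\mathcal P_T$.

For (ii), keep $T_1$ fixed. As $T\downarrow0$, the compact sets $\mathcal P_T$ decrease to $\{P_0/P_0(T_1)\}$, and $P_0(T_1)>0$ by (4.1). If (4.3) held along a sequence $T\downarrow0$, we would get $\beta(P_0)\le0$. ∎

For $e\in\{1,D\}$, let $e_1,\dots,e_k$ be the sequence of modes that alternates between $1$ and $D$ and ends with $e_k=e$.

**Lemma 4.3.** *Let Assumption 2.2 hold and let $Q$ be a divisor of degree $k\ge1$.*

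*(i) Let $T<T_Q$, $d_0\in[D]$ and $e\in\{1,D\}$. There is a nonempty open set of initial states with mode $d_0$ from which every null trajectory avoiding $\mathcal C$ visits $e_1,\dots,e_k$ in this order.*

*(ii) Let $\langle y_0,\phi_Q\rangle\ne0$. Put $e:=D$ if this number is positive and $e:=1$ otherwise. For all sufficiently small $T$, every null trajectory from $y_0$ avoiding $\mathcal C$ visits $e_1,\dots,e_k$ in this order.*

*Proof.* Take $L\ge\max_{\sigma\in\Sigma}|\sigma|$. Apply Lemma 4.2 to $Sy$ if $e=D$, and to $-Sy$ if $e=1$. For (i), the map $y_0\mapsto(Sy_0,\beta_{y_0})$ is continuous, and it is onto $\mathbb R\times\mathcal E_Q^*$ by Lemma 3.2(i). For (ii), we have $\beta_{y_0}(P_0)=\langle y_0,\phi_Q\rangle$. ∎

### 4.3. The switching number

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold with $\mathcal C=\emptyset$, and put*
$$\overline N:=(D-1)\,m+\max\{d_*-1,\,D-d_*\}\in\mathbb N\cup\{\infty\}.$$

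*(i) $N(T,y_0)<\infty$ whenever $T>0$ and $Sy_0\notin\Sigma$. If $m=0$, then $N(T,y_0)=|d_0-d_*|$.*

*(ii) $N^*(T)\le\overline N$ for all $T>0$, with equality for $T<T_c$.*

*(iii) $N^*(T)\to\overline N$ as $T\downarrow0$.*

*Proof.* Write $q:=\max\{d_*-1,D-d_*\}$. Finiteness is Lemma 4.1(iii).

If $m<\infty$, the signal $\tilde s$ of Lemma 4.1(ii) has $m+1$ affine pieces. Each of the first $m$ crosses at most $D-1$ thresholds. The last ends at $0$, so it crosses at most $q$. Hence $N^*(T)\le\overline N$. For $m=0$, the single piece crosses exactly $|d_0-d_*|$ thresholds, and Remark 2.4 completes the proof in this case.

Now let $Q$ be a divisor of degree $k\ge1$ and let $T<T_Q$. Choose $e\in\{1,D\}$ with $|e-d_*|=q$, and let $d_0$ be the element of $\{1,D\}$ different from $e_1$. By Lemma 4.3(i) and Remark 2.4, there is a nonempty open set of initial states from which every null trajectory has at least
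$$(D-1)k+q\tag{4.4}$$
switches. If $m<\infty$, take the maximal divisor. If $m=\infty$, take divisors of arbitrarily large degree. This proves (ii) and (iii). ∎

On short horizons, the extra switches are needed for typical initial states, however small.

**Theorem 4.5.** *Let the hypotheses of Theorem 4.4 hold and let $Sy_0\notin\Sigma$.*

*(i) Let $1\le m<\infty$ and $\langle y_0,\phi_Q\rangle\neq0$ for the maximal divisor $Q$. With $e_1,\dots,e_m$ as in Lemma 4.3(ii), for all sufficiently small $T$,*
$$N(T,y_0)=|d_0-e_1|+(m-1)(D-1)+|e_m-d_*| .$$

*(ii) If $\langle y_0,\phi_Q\rangle\ne0$ for divisors of arbitrarily large degree, then $N(T,y_0)\to\infty$ as $T\downarrow0$.*

*Proof.* Lemma 4.3(ii) gives (ii) and the lower bound in (i).

For the upper bound, let $s$ be the signal of Lemma 4.1(ii). Apply Lemma 4.2(ii) to $\pm s$, with $L$ larger than $|Sy_0|$ and all $|\sigma|$, $\sigma\in\Sigma$. For small $T$, the $m$ alternation points lie in distinct components of $\{|s|>L\}$. Each of these components contains an interior node, and there are only $m$ such nodes. So $s$ is regular, and its interior nodal values have the modes $e_1,\dots,e_m$. Lemma 4.1(ii) now gives the claim. ∎

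A single collocated mode removes the dependence on the size of $m$.

**Theorem 4.6.** *Let Assumption 2.1 hold.*

*(i) If $\mathcal C=[D]$ and $c\notin Z$, then $N(T,y_0)=|d_0-d_*|$ whenever $T>0$ and $Sy_0\notin\Sigma$.*

*(ii) Let Assumption 2.2 hold, let $\mathcal C\ne\emptyset$, and let $T<T_Q$ for some nonconstant divisor $Q$. Then*
$$N^*(T)=\max_{d_0\in[D]}\ \min_{d\in\mathcal C}\big(|d_0-d|+|d-d_*|\big).$$

*Proof.* Lemma 4.1(i) gives both upper bounds, and Remark 2.4 gives the lower bound in (i).

For (ii), fix $d_0$. Choose $e\in\{1,D\}$ such that some collocated mode lies between $d_*$ and $e$, endpoints included. Take $y_0$ from Lemma 4.3(i). A null trajectory from $y_0$ that avoids $\mathcal C$ would visit both $e$ and $d_*$, and hence that collocated mode. So every null trajectory from $y_0$ visits $\mathcal C$, which gives the lower bound. ∎

Part (i) covers [10, Example 2.7] with a nonzero threshold, where $c\equiv1$. There, at most one switch is needed.

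## 5. MEAN VALUE SENSORS AND EXAMPLES

Let $\omega$ be a nonempty open set with Lipschitz boundary such that $\overline\omega\subset\Omega$ and $\Omega\setminus\overline\omega$ is connected. The set $\omega$ itself need not be connected. Then $c=\chi_\omega$ satisfies Assumption 2.2. The following lemma is essentially classical [2, 20]. We include the proof because we need the multiplicities.

**Lemma 5.1.** *For $c=\chi_\omega$, we have $\nu(\mu)=1$ if $\mu$ is a Schiffer eigenvalue of $\omega$, and $\nu(\mu)=0$ otherwise. Hence $m$ is the number of Schiffer eigenvalues, and $T_c=\infty$.*

*Proof.* Let $\nu(\mu)\ge1$. Then $\mu\ne0$, since $\hat c(0)\neq0$. As in Subsection 3.1, there is a possibly complex $\phi\in H^2(\mathbb R^n)$, supported in $\overline\omega$, with $(-\Delta-\mu)\phi=\chi_\omega$. The function $\psi:=1+\mu\phi$ has trace $1$ on $\partial\omega$ and satisfies
$$\int_\omega\nabla\psi\cdot\nabla\varphi=\mu\int_\omega\psi\varphi\qquad\text{for all }\varphi\in H^1(\mathbb R^n).$$
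So $\psi$ is a Neumann eigenfunction, and $\mu>0$.

Conversely, let $\psi$ be a Neumann eigenfunction with eigenvalue $\mu>0$ and constant trace. If the trace were zero, the extension of $\psi$ by zero would be a compactly supported solution of the Helmholtz equation on $\mathbb R^n$, which is impossible. Normalize the trace to $1$. Then $\phi:=\mu^{-1}(\psi-1)\chi_\omega$ solves $(-\Delta-\mu)\phi=\chi_\omega$, so $\nu(\mu)\geq1$.

If $\nu(\mu)\ge2$, then $\phi=(-\Delta-\mu)\tilde\phi$ with $\tilde\phi\in H^2(\mathbb R^n)$ supported in $\overline\omega$. Testing with $\psi$ gives $\int_\omega\phi\psi=0$. But $\int_\omega\psi=0$, so $\int_\omega\phi\psi=\mu^{-1}\int_\omega\psi^2>0$. ∎

**Corollary 5.2.** *Let $c=\chi_\omega$ with $\omega$ as above, and let $\Omega_d\cap\omega=\emptyset$ for all $d$. For every $T>0$,*
$$N^*(T)=(D-1)\cdot\#\{\text{Schiffer eigenvalues of }\omega\}+\max\{d_*-1,D-d_*\}.$$
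*Moreover:*

*(i) The identity $N(T,y_0)=|d_0-d_*|$ holds for all $y_0$ with $Sy_0\notin\Sigma$ if and only if $\omega$ has the Pompeiu property.*

*(ii) Let $\sigma>0$. Every $y_0$ with $\int_\omega y_0<\sigma$ can be steered to zero in time $T$ by a control on $\Omega_1$, subject to $\int_\omega y(t)\le\sigma$, if and only if $\omega$ has the Pompeiu property.*

*(iii) If $\partial\omega$ is smooth and connected, then $N^*(T)=\infty$ if and only if $\omega$ is a ball.*

*(iv) If $\omega$ is a ball, $Sy_0\notin\Sigma$, and the radial part of $y_0|_\omega$ is nonzero, then $N(T,y_0)\to\infty$ as $T\downarrow0$.*

*Proof.* The formula follows from Theorem 4.4 and Lemma 5.1.

By [5, 20], $\omega$ fails the Pompeiu property exactly when $\widehat{\chi_\omega}$ vanishes on a quadric $\{\zeta^2=\mu\}$ with $\mu\ne0$. Such a quadric is nonsingular, so this means $m\ge1$. This gives (i).

For (ii), take $D=2$ and $\sigma_1=\sigma$. If $m=0$, use Theorem 4.4(i). If $m\ge1$, use Lemma 4.3(i) with $d_0=1$ and $e=2$.

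A bounded domain with smooth connected boundary has infinitely many Schiffer eigenvalues if and only if it is a ball [2, 3]. This gives (iii).

For (iv), let $\psi_j$ be the nonconstant radial Neumann eigenfunctions with boundary value $1$, extended by zero, and let $\mu_j$ be their eigenvalues. Together with $\chi_\omega$, they form an orthogonal basis of the radial functions in $L^2(\omega)$. Lommel's integral gives $\|\psi_j\|^2=n|\omega|/2$. Hence
$$b_j:=\mu_j^{-1}\langle y_0,\psi_j-\chi_\omega\rangle\to0 .$$
For $Q(z)=\prod_{j\le k}(z-\mu_j)$, partial fractions give $\langle y_0,\phi_Q\rangle=\sum_{j\le k}b_j/Q'(\mu_j)$. This is the divided difference of $b_1,\dots,b_k$ at $\mu_1,\dots,\mu_k$.

Suppose that it vanishes for all large $k$. Then $b_j$ is a polynomial in $\mu_j$, and so $b_j=0$ for all $j$. This means $\langle y_0,\psi_j\rangle=Sy_0$ for all $j$. By Bessel's inequality all these numbers vanish, so the radial part of $y_0|_\omega$ is zero. This contradicts the hypothesis, and Theorem 4.5(ii) applies. ∎

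**Example 5.3.** Let $D=2$ in Corollary 5.2, so that $N^*(T)=m+1$. We write $j_k$ for the positive zeros of the Bessel function $J_{n/2}$.

| Sensor set $\omega$ | $N^*(T)$ |
|---|---|
| a box, or an ellipsoid that is not a ball | $1$ |
| a ball | $\infty$ |
| two separated balls of equal radii | $\infty$ |
| two separated balls whose ratio of radii is not of the form $j_k/j_l$ | $1$ |
| a counterexample to Schiffer's conjecture with smooth connected boundary [7, 9, 23] | finite and at least $2$ |

In the first row, the real zero set of $\widehat{\chi_\omega}$ contains no sphere centered at the origin. A ball of radius $r$ has the Schiffer eigenvalues $(j_k/r)^2$, and a union of two separated balls has those common to both. The fourth row thus reflects the two-radius theorem of integral geometry [21].

We return to the method of [10].

**Corollary 5.4.** *Let the hypotheses of Theorem 4.4 hold and let $T<T_c$. Add the constraint $y(T)=0$ to the time-transformed problem [10, (3.2)] for the system (2.1), with $\mathcal M$ major intervals and the integer control of [10, Example 3.7].*

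*If $\mathcal M\ge m+1$, this problem is feasible whenever $Sy_0\notin\Sigma$. If $2\mathcal M\le m$, it is infeasible for a nonempty open set of initial states. In particular, no fixed $\mathcal M$ suffices when $c$ is the indicator function of a ball.*

*Proof.* On each major interval, the integer control runs through $1,\dots,D,\dots,1$, and the time control assigns a nonnegative duration to each entry. By the change of time in [10, Lemmas 3.12 and 3.14], feasible points correspond to null trajectories whose mode follows a subsequence of this list on each major interval. Such trajectories have at most $2\mathcal M(D-1)$ switches. This is less than (4.4) if $k\ge2\mathcal M$.

If $\mathcal M\ge m+1$, apply Lemma 4.1(ii) with $t_i=iT/\mathcal M$ for $i\le m$ and $T'=(m+\frac12)T/\mathcal M$. The resulting mode is monotone on every major interval, so it has the required form. ∎

The last example shows that every finite order occurs, and that the restriction $T<T_c$ cannot be dropped for general weights.

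**Example 5.5.** Let $n\geq2$, and let $Q$ be a real monic polynomial with $Q(0)\ne0$. Let $\phi$ be a sufficiently smooth tensor product of uniform B-splines, supported on a small cube in $\Omega$ away from the control domains. The zeros of $\hat\phi$ lie on hyperplanes $\zeta_j=\text{const}\ne0$, so $\hat\phi$ vanishes identically on no quadric $\{\zeta^2=\mu\}$. Hence $c:=Q(-\Delta)\phi$ has maximal divisor $Q$. Its support is the cube, because $Q(-\Delta)$ is injective on polynomials.

Take $Q(z)=z^2+1$, $D=2$ and $\sigma_1>0$. Then $T_c=\pi$, and $N^*(T)=3$ for $T<\pi$.

For $T>\pi$, choose $\delta>0$ and $T'$ with $\delta+\pi<T'<T$. Every nonzero $P\in\mathcal E_Q$ changes sign on $(\delta,T')$. So the moments of the nonpositive signals on $[\delta,T']$ with zero end values form a convex cone that lies in no half-plane. This cone is therefore all of $\mathcal E_Q^*$. We can thus solve (4.2) on $[0,T']$ by a signal that runs affinely from $Sy_0$ to $0$ on $[0,\delta]$ and is nonpositive afterwards. Theorem 3.4 and Lemma 2.5 give $N^*(T)=1$.

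## 6. CONCLUSION

We determined how many switches are needed to steer a hybrid heat equation to rest. Consider an interior sensor whose support has connected complement and is disjoint from the control domains. Each Helmholtz factor of its weight imposes one moment condition on the sensor signal. In the worst case and on short horizons, each condition costs one full sweep through the modes. For mean value sensors over Lipschitz sets this holds on every horizon, and the factors correspond to the Schiffer eigenvalues. The shape of the sensor therefore decides whether a fixed number of major intervals can serve all initial states.

Our controls are unconstrained, and the duality argument gives no bound on their norm. It would be interesting to know how the cost of steering with few switches grows as an ellipsoidal sensor approaches a ball. Sensors that reach $\partial\Omega$ or disconnect $\Omega$ are covered here only by Theorem 4.6(i).
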